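# Score-Optimal Diffusion Schedules with Finitely Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling from a denoising diffusion model requires a finite schedule of noise levels. Williams, Campbell, Doucet and Syed (2024) assign a Fisher-divergence cost to each step. Under regularity conditions on the diffusion path, they show that a constant-speed schedule is optimal as the number of steps $T$ tends to infinity. We prove a finite-$T$ form of this theorem for their corrector-optimised cost. It holds for every data distribution on $\mathbb R^d$ in the variance-exploding case, and for bounded data under other standard noising schedules. For steps of size $h$, the relative error is of order $h\sqrt d$, apart from an arbitrarily small power of the normalised path length. Both this rate and the threshold $h\asymp d^{-1/2}$ are sharp. We also find the largest possible path length, with the asymptotically exact constant. With coarser steps, the constant-speed schedule can be suboptimal by a factor of order $(d/\log d)^{1/4}$. A randomly shifted schedule attains the minimax cost up to a constant, starting from order $\log\log d$ steps on a fixed noise range.

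## 1 Introduction

Denoising diffusion models (Ho et al., 2020; Song et al., 2021) generate samples by moving backwards along the densities $p_t$ of
$$X_t=s(t)X+\sigma(t)Z,\qquad X\sim\mu,\quad Z\sim\mathcal N(0,I_d),$$
where $\mu$ is the data distribution and $Z$ is independent of $X$. A sampler visits only finitely many times $t$, and its accuracy depends on where they are placed.

Williams et al. (2024) choose these times by minimising the work of a Langevin corrector. Their cost gives the diffusion path a length $\Lambda$, and gives each reparametrisation $\varphi$ an energy $E(\varphi)$. Their main result (their Theorem 3.1) states that the $T$-step schedule generated by $\varphi$ has cost asymptotic to $E(\varphi)/T$, and that $E(\varphi)\ge\Lambda^2$, with equality at constant speed. The limit is taken with $\mu$, $d$ and $\varphi$ fixed, under a domination hypothesis on the scores. It does not say how large $T$ must be, how large $\Lambda$ can be, or what happens with fewer steps.

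We address these three questions.

- **Finite schedules.** Theorem 3.1 replaces the limit by an inequality that is uniform over data distributions and over schedules with steps below $c/\sqrt d$. It needs no hypothesis on the scores. Proposition 4.1 shows that its rate and its range are sharp.
- **Path length.** Theorem 2.1 gives $\Lambda\le\sqrt d\,\big(L+\frac{1-\log2}{2}\big)$, where $L$ is the range of the log noise variance. The bound is attained as $d\to\infty$.
- **Coarse schedules.** The constant-speed schedule can cost order $d$ while $\Lambda^2/T\le d/T$ (Proposition 4.2). Theorem 3.3 gives a random schedule with expected cost $O(dL^2/T)$ for every distribution.

## 2 The Cost and Length of the Diffusion Path

### 2.1 The Incremental Cost

Cost and length do not depend on how time is labelled, so we take $t=\log(\sigma^2/s^2)$. We work on $[t_-,t_+]$, with $L=t_+-t_-\ge1/2$. The *corrector-optimised cost* of a step from $t$ down to $t'$ is
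$$\mathcal L(t,t')=v(t')^2\,\mathbb E\big|\nabla\log p_{t'}(X_t)-\nabla\log p_t(X_t)\big|^2,$$
where $v$ is the speed of the corrector. With $\psi_t=\partial_t\log p_t$, the *local cost* and the *length* are
$$\delta(t)=v(t)^2\,\mathbb E|\nabla\psi_t(X_t)|^2,\qquad \Lambda=\int_{t_-}^{t_+}\sqrt{\delta(t)}\,dt.$$

This is the cost that Williams et al. recommend for images. They also consider a probability flow predictor. Its velocity solves the continuity equation, so its local cost vanishes and their limit theorem does not distinguish between schedules.

**Assumption 2.1.** The functions $s,\sigma,v$ are smooth and positive, with $\dot\sigma>0$ and $v\le\sigma$. For an integer $k\ge2$, a constant $A$, and all $1\le j\le k+2$,
$$|\sigma^{(j)}|\le A\sigma,\qquad |v^{(j)}|\le Av,\qquad |s^{(j)}|\,|X|\le A\sqrt d\,\sigma\quad\text{almost surely}.$$

**Example 2.1 (Variance exploding).** We call $s=1$, $v=\sigma=e^{t/2}$ the *VE path*. The assumption holds with $A=1$ for every $k$ and every probability measure $\mu$. No density or moments are needed.

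**Example 2.2 (Variance preserving and linear).** Let $v=\sigma$, and let $s^2+\sigma^2=1$ or $s+\sigma=1$. Then $\dot\sigma=\sigma(1-\sigma^2)/2$ or $\dot\sigma=\sigma(1-\sigma)/2$, respectively. Repeated differentiation gives the assumption for every $\mu$ on $[-1,1]^d$, with $A$ depending only on $k$.

### 2.2 The Longest Diffusion Path

Let $\mathcal I(t)=\mathbb E\,\psi_t(X_t)^2$ be the Fisher information in the time parameter. On the VE path,
$$\delta=2\mathcal I-\dot{\mathcal I},\qquad 0\le\mathcal I\le d/2. \tag{1}$$
The identity is a form of the dissipation law of Ito and Dechant (2020), and we verify it for arbitrary $\mu$ in Appendix A. It shows that every peak of $\delta$ uses up part of a bounded quantity. Optimising over the placement of these peaks gives the following result.

**Theorem 2.1.** *Let $L_*=L+(1-\log2)/2$. On the VE path, every $\mu$ satisfies $\Lambda\le\sqrt d\,L_*$. Moreover,*
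$$\lim_{d\to\infty}\ \sup_\mu\ \Lambda/\sqrt d=L_*.$$

For comparison, a point mass has $\delta=d$ and $\Lambda=\sqrt d\,L$.

## 3 Optimal Schedules of Finite Size

A schedule $\mathcal T$ is a sequence $t_-=t_0<\dots<t_T=t_+$, with mesh $h=\max_i(t_i-t_{i-1})$. Write
$$\mathcal L_i=\mathcal L(t_i,t_{i-1}),\qquad \Lambda_i=\int_{t_{i-1}}^{t_i}\sqrt\delta\,dt,\qquad \mathcal L(\mathcal T)=\sum_i\mathcal L_i,\qquad \Lambda(\mathcal T)=\sum_i\sqrt{\mathcal L_i}.$$
The *constant-speed schedule* $\mathcal T^*$ has $\Lambda_i=\Lambda/T$ for all $i$.

### 3.1 Length and Energy at Finite $T$

Set $Q=\max\{1,\sqrt d\,L/\Lambda\}$. Our main result bounds the relative error in $\mathcal L_i\approx\Lambda_i^2$, averaged along the path.

**Theorem 3.1.** *Under Assumption 2.1, $\delta$ is finite, continuous and positive. There are $c,C>0$, depending only on $k$ and $A$, such that every schedule with $h\le c/\sqrt d$ satisfies*
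$$\sum_{i=1}^T\frac{\Lambda_i}{\Lambda}\left|\frac{\mathcal L_i}{\Lambda_i^2}-1\right|\le\varepsilon:=C\,h\sqrt d\;Q^{1/k}. \tag{2}$$
*In particular,*
$$|\Lambda(\mathcal T)-\Lambda|\le\varepsilon\Lambda,\qquad \Big|\mathcal L(\mathcal T)-\sum_i\Lambda_i^2\Big|\le\varepsilon\Lambda\max_i\Lambda_i,\qquad \mathcal L(\mathcal T)\ge(1-2\varepsilon)\frac{\Lambda^2}{T}. \tag{3}$$

On the VE path, the data enter $\varepsilon$ only through $Q^{1/k}$, and $k$ is arbitrary. If the data lie in a subspace of dimension at most $d/2$, the orthogonal directions alone give $\delta\ge d/2$, so $Q\le\sqrt2$.

The schedule $\mathcal T^*$ can take long steps where $\delta$ is small. Mixing in a small uniform component controls its mesh.

**Corollary 3.2.** *Suppose Assumption 2.1 holds.*

*(a) Let $N=\sqrt d\,L\,Q^{1/k}$, $T\ge CN$ and $\eta=\sqrt{N/T}$. Let $\mathcal T^\eta$ divide the density $(1-\eta)\sqrt\delta/\Lambda+\eta/L$ into $T$ equal masses. Its mesh is at most $L/(\eta T)$, and*
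$$\mathcal L(\mathcal T^\eta)\le(1+C\eta)\Lambda^2/T.$$
*Every $T$-step schedule with mesh at most $L/(\eta T)$ costs at least $(1-C\eta)\Lambda^2/T$.*

*(b) Let $t_i=\varphi(i/T)$ for an increasing $C^1$ bijection $\varphi:[0,1]\to[t_-,t_+]$. As $T\to\infty$,*
$$\Lambda(\mathcal T)\to\Lambda,\qquad T\mathcal L(\mathcal T)\to E(\varphi)=\int_0^1\delta(\varphi)\dot\varphi^2.$$

*(c) With the infimum taken over all $T$-step schedules, $T\inf\mathcal L(\mathcal T)\to\Lambda^2$.*

Part (b) recovers the limits of Williams et al. for this cost without their domination hypothesis.

### 3.2 Randomly Shifted Schedules

For coarse schedules, $\delta$ no longer determines the cost (Section 4). On the VE path, a different structure remains. The Fisher divergence is the rate at which relative entropy decreases when both noise variances move together. Averaging over a common shift therefore makes the costs telescope.

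**Algorithm 1 (ShiftedSchedule).** *Input:* $T$ and the end variances $a=e^{t_-}$, $b=e^{t_+}$. All random draws are independent.

1. Set $m=\lceil L\rceil$, $n=\lfloor T/(2m)\rfloor$, $c_j=ae^{jL/m}$ and $\Delta_j=(c_j-c_{j-1})/n$.
2. For each block $j=1,\dots,m$, draw $U_j$ uniformly from $[0,1]$. Take the variances $c_{j-1}+(i+U_j)\Delta_j$ for $0\le i<n$.
3. Discard the largest of these $mn$ variances.
4. For $0\le l<T-mn$, put $\theta_l=4^{-(3/2)^l}$. Draw a variance uniformly from $[b-\theta_l\Delta_m,\ b-\theta_l\Delta_m/2]$.
5. Add $a$ and $b$, and return the logarithms in increasing order.

**Theorem 3.3.** *On the VE path, let $T\ge\max\{4\lceil L\rceil,\ 2+5\log\log(d+2)\}$. For every $\mu$, Algorithm 1 has expected cost at most $CdL^2/T$, with $C$ absolute. For a point mass, every $T$-step schedule costs at least $dL^2/T$.*

The minimax cost therefore has order $dL^2/T$. It is attained by a schedule that uses neither $\mu$ nor $d$.

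### 3.3 Related Work

The cost, the metric and the constant-speed rule are those of Williams et al. (2024). The underlying length–energy principle appears in thermodynamics (Salamon and Berry, 1983), and related dense limits are used to tune annealing algorithms (Syed et al., 2022, 2024). The preprint arXiv:2612.18747 applies the same local cost to piecewise regular paths, using a finite-grid Cauchy–Schwarz inequality and a dense limit. We know of no earlier distribution-uniform bound comparing this finite-step cost with $\Lambda$.

Finite-step guarantees are available for a different objective, the KL error of stochastic samplers (Benton et al., 2024; Aghapour et al., 2026; Wainwright, 2026). Those analyses compare denoisers along a trajectory, where their increments are orthogonal. The present cost evaluates two scores at the same point and lacks that orthogonality. We borrow from Benton et al. the idea of integrating a dissipation identity over noise levels. Related integrated estimates for gradients of ratios such as $\Delta p_t/p_t$ appear in arXiv:2612.41754.

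Gao and Jiao (2026) show that $d^{-1/2}$ is the sharp relative radius of analyticity of the score in the noise level, at fixed confidence. They average Gaussian likelihood ratios under the posterior, as we do in Lemma A.2. Our Proposition 4.2 draws on the random codebooks of Xun and Price (2026) and on Gao and Jiao's mixtures of a Gaussian with point masses.

## 4 Examples

Both examples use the VE path with $\sigma^2\in[1,2]$. Constants are absolute.

### 4.1 A Two-Component Mixture

Let $\mu$ have an atom of mass $1-\gamma$ at the origin and a component $\mathcal N(0,\Delta I)$ of mass $\gamma$.

**Proposition 4.1.** *In each case below, $1/2\le\sqrt{\delta/d}\le2$ throughout the path.*

*(a) Let $T\le c\sqrt d$, $\Delta=1/T$ and $\gamma=e^{-d/(96T^2)}$. The schedule with equally spaced variances satisfies*
$$\mathcal L(\mathcal T)\le Ce^{-d/(192T^2)}\,\Lambda^2/T.$$

*(b) Let $\Delta=d^{-1/2}$, and let $\gamma$ be a sufficiently small absolute constant. For all large $d$,*
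$$\lim_{T\to\infty}T\left(\frac{T\mathcal L(\mathcal T^*)}{\Lambda^2}-1\right)\le-c\sqrt d.$$

In both cases $Q\le2$ and $h\asymp1/T$. Part (a) shows that $\Lambda^2/T$ ceases to be even an approximate lower bound when $h\sqrt d$ is large. Part (b) shows that the factor $h\sqrt d$ in (2) cannot be improved.

The restriction on the competitors' mesh in Corollary 3.2(a) cannot be dropped either. Apply (a) with one step, then add $T-1$ times arbitrarily close to $t_-$. This gives $T\inf\mathcal L\le CTe^{-d/192}\Lambda^2$ for every $T$. The limit in Corollary 3.2(c) can thus require exponentially many steps.

### 4.2 A Codebook with a Rare Gaussian Component

**Proposition 4.2.** *For all large $d$, there is a distribution with $\sqrt\delta=\sqrt d+o(1)$ uniformly along the path and*
$$\mathcal L(\mathcal T^*)\ge cd\qquad\text{for every }T\le c(d/\log d)^{1/4}.$$

At the upper end of this range, the constant-speed schedule costs at least $c(d/\log d)^{1/4}$ times the expected cost of Algorithm 1.

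## 5 Discussion

The local geometry determines the corrector-optimised cost for steps below $d^{-1/2}$. Above that scale it can overestimate or underestimate the cost, although random shifts still give the optimal worst-case order.

Our results assume exact scores and a positive terminal noise level, and they do not cover general predictors. Like the theorem they extend, they concern the schedule cost and do not bound the output error of a sampler. We have not determined the best dependence on $Q$, or whether the $\log\log d$ term in Theorem 3.3 is necessary.

## A Analysis of the Finite-Step Cost

We write $\|\cdot\|$ for the $L^2(dx)$ norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Functions of $x$ inside expectations are evaluated at $X_t$. Unmarked time integrals run over $[t_-,t_+]$. Let $\phi_\tau$ be the density of $\mathcal N(0,\tau I)$, and let $q_\tau=\mu*\phi_\tau$. Constants depend only on $k$ and $A$.

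### A.1 Energy Estimates

For a function $f(t,X,z)$, define
$$\bar f_t(x)=\mathbb E[f(t,X,Z)\mid X_t=x],\qquad \mathcal Df=\partial_tf-\tfrac12(\Delta_z-z\cdot\nabla_z)f.$$

**Lemma A.1.** *Let $f$ be vector-valued and smooth in $(t,z)$. Suppose that $f$ and each of its derivatives are $O(e^{|z|^2/4})$ uniformly in $(t,X)$, and that $\|f\|_4$ and $\|\mathcal Df\|_4$ are bounded in $t$. For $\Phi(y)=|y|^2$ or $|y|^4$, and $r<u$,*
$$\mathbb E\Phi(\bar f_u)+\frac12\int_r^u\sigma^2\,\mathbb E\sum_{j=1}^d\partial_j\bar f^{\,\top}\nabla^2\Phi(\bar f)\,\partial_j\bar f\,dt=\mathbb E\Phi(\bar f_r)+\int_r^u\mathbb E\big[\nabla\Phi(\bar f)\cdot\overline{\mathcal Df}\big]dt.$$

*Proof.* Every term is unchanged when $X_t$ is divided by $s(t)$, so assume $s=1$ and $\sigma^2=e^t$. Let $\square=\partial_t-\frac12e^t\Delta_x$, so that $\square p=0$. We have
$$(p_t\bar f_t)(x)=\int f\big(t,x_0,(x-x_0)/\sigma\big)\,\phi_{\sigma^2}(x-x_0)\,\mu(dx_0).$$
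The derivatives of the integrand are bounded. Differentiating under the integral gives $\square(p\bar f)=p\,\overline{\mathcal Df}$. By the chain rule,
$$\square\big(p\,\Phi(\bar f)\big)=p\Big[\nabla\Phi(\bar f)\cdot\overline{\mathcal Df}-\frac{\sigma^2}2\sum_j\partial_j\bar f^{\,\top}\nabla^2\Phi(\bar f)\,\partial_j\bar f\Big].$$
Integrate over $[r,u]\times\mathbb R^d$ against smooth cutoffs that increase to one and whose Laplacians tend uniformly to zero. The nonnegative Hessian term converges monotonically. The other terms converge by domination, using conditional Jensen and Hölder. ∎

Define $V_t=v(t)\sqrt{p_t}\,\nabla\psi_t$, so that $\|V_t\|=\sqrt{\delta(t)}$.

**Lemma A.2.** *Under Assumption 2.1, there are functions $W_t\ge1$ such that*
$$|p_u/p_t-1|\le C|u-t|\sqrt d\;W_t^{1/k}\qquad\text{for }|u-t|\le c/\sqrt d, \tag{4}$$
$$\int\|W_tV_t\|^2dt\le CdL,\qquad \int\|\partial_t^mV_t\|^2dt\le Cd^{m+1}L\quad(0\le m\le k). \tag{5}$$
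*Moreover, $\delta$ is finite, continuous and positive.*

*Proof.* **Likelihood ratios.** Let $R=\operatorname{ess\,sup}|X|$ and $\alpha=\sigma(t)/\sigma(u)$. If $0<R<\infty$, put
$$\hat X=X/R,\qquad \beta=\frac{(s(t)-s(u))R}{\sqrt d\,\sigma(u)}.$$
Otherwise $X=0$ or $s$ is constant, and we put $\hat X=0$ and $\beta=0$. For $|u-t|\le1$, the functions $\alpha,\beta$ and their derivatives up to order $k+2$ are bounded. Set
$$\xi=\frac{|z|^2-d}{\sqrt d},\qquad \zeta=\hat X\cdot z,\qquad w=\cosh(\xi/20)\cosh\zeta,\qquad W_t=\bar w_t.$$
The Gaussian and chi-square moment generating functions give $\|w\|_8\le C$, uniformly in $d$.

Dividing the two Gaussian kernels shows that $p_u/p_t=\mathbb E[e^\Gamma\mid X_t]$, where
$$\Gamma=\sqrt d\left[\frac{1-\alpha^2}2\,\xi-\alpha\beta\zeta\right]+d\left[\log\alpha+\frac{1-\alpha^2}2-\frac{\beta^2|\hat X|^2}2\right].$$
The first bracket vanishes at $u=t$. The second vanishes there together with its first derivative. For $|u-t|\le c/\sqrt d$, it follows that
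$$|\Gamma|\le C|u-t|\sqrt d\,(1+|\xi|+|\zeta|).$$
If $c$ is small, then $|e^\Gamma-1|\le|\Gamma|e^{|\Gamma|}\le C|u-t|\sqrt d\,w^{1/k}$. Conditional Jensen gives (4).

For $1\le j\le k+1$, the quantity $d^{-j/2}\partial_u^j\Gamma|_{u=t}$ is affine in $(\xi,\zeta)$. Its coefficients and their time derivatives are bounded. Differentiating $e^\Gamma$ therefore gives
$$\Psi_j:=\partial_t^jp_t/p_t=d^{j/2}\bar P_j,$$
where $P_j$ is a polynomial of degree at most $j$ in $(\xi,\zeta)$. Its coefficients depend on $(t,|\hat X|^2)$ and are bounded by $C$, as are their time derivatives. Hence $|P_j|\le Cw^{1/k}$, and
$$|\Psi_j|\le Cd^{j/2}W_t^{1/k}. \tag{6}$$

**Weighted gradients.** For a function $F(\xi,\zeta)$,
$$(\Delta_z-z\cdot\nabla_z)F=-2\xi F_\xi-\zeta F_\zeta+4\Big(1+\frac{\xi}{\sqrt d}\Big)F_{\xi\xi}+\frac{4\zeta}{\sqrt d}F_{\xi\zeta}+|\hat X|^2F_{\zeta\zeta}.$$
Thus $f=(w,P_j)$ satisfies $|f|+|\mathcal Df|\le C(1+|\xi|+|\zeta|)w$, whose $L^4$ norm is at most $C$. Apply Lemma A.1 with $\Phi(y)=|y|^4$. Since $\nabla^2\Phi(y)\succeq4|y|^2I$ and $L\ge1/2$, we obtain
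$$\int\sigma^2\,\mathbb E\big[W_t^2|\nabla\Psi_j|^2\big]dt\le Cd^jL. \tag{7}$$
The case $j=1$ gives the first bound in (5).

**Time derivatives.** We have $\partial_t\Psi_j=\Psi_{j+1}-\Psi_1\Psi_j$ and $\partial_t\sqrt p=\Psi_1\sqrt p/2$. By induction, $\partial_t^mV$ is a linear combination, with coefficients depending only on $m$, of terms
$$v^{(i)}\sqrt p\;\Psi_{j_1}\cdots\Psi_{j_n}\nabla\Psi_j,\qquad i+j_1+\dots+j_n+j=m+1,\quad j,j_1,\dots,j_n\ge1.$$
Here $n\le m\le k$. By (6), the product of the undifferentiated factors is at most $Cd^{(j_1+\dots+j_n)/2}W_t$ in absolute value. Now (7) gives the second bound in (5).

In particular, $V$ is a Sobolev curve of order $k$ in $L^2(dx)$. The pointwise identity $V_u-V_r=\int_r^u\partial_tV_t\,dt$ and Minkowski's inequality show that $\delta$ is finite everywhere and continuous.

**Positivity.** If $\delta(t)=0$, then $\psi_t$ is constant. It has mean zero, so $\psi_t=0$. For bounded $X$ this is impossible, because
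$$\psi_t(x)=\sigma^{-1}\,\mathbb E\big[\dot\sigma(|Z|^2-d)+\dot s\,X\cdot Z\mid X_t=x\big]\to\infty\quad\text{as }|x|\to\infty.$$
For unbounded $X$, the function $s$ is constant. Then $p_t$ would be a harmonic probability density, which Liouville's theorem excludes. ∎

The last lemma treats data that can be recovered from the noisy observation.

**Lemma A.3.** *On the VE path, suppose that an estimator recovers $X$ exactly from $X_t$, except with probability $P_{\rm e}$. Then*
$$\|\sigma\nabla\log p_t(X_t)+Z\|_2+\big|\sqrt{\delta(t)}-\sqrt d\big|\le CdP_{\rm e}^{1/4},\qquad d/2-\mathcal I(t)\le CdP_{\rm e}^{1/2}.$$

*Proof.* Let $f(z)=(|z|^2-d)/2$, so that $\psi_t=\bar f_t$. Let $Z'$ be a conditionally independent copy of $Z$ given $X_t$. Then $\mathbb P(Z\ne Z')\le2P_{\rm e}$. Differentiation gives $\sigma\nabla\log p_t=-\mathbb E[Z'\mid X_t]$ and
$$\sigma\nabla\psi_t=\mathbb E[Z'\mid X_t]-\tfrac12\mathbb E\big[(Z-Z')(f(Z)-f(Z'))\mid X_t\big].$$
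Also $d/2-\mathcal I=\frac12\mathbb E(f(Z)-f(Z'))^2$. Apply Jensen's inequality, then Hölder's inequality on $\{Z\ne Z'\}$, using $\|Z\|_8+\|f(Z)\|_8\le C\sqrt d$. ∎

### A.2 Proof of Theorem 2.1

**Upper bound.** The function $f=(|z|^2-d)/2$ satisfies $\mathcal Df=f$ and $\mathbb Ef^2=d/2$. Lemma A.1 with $\Phi(y)=y^2$, together with Jensen's inequality, proves (1).

Put $y=e^{2(t-t_+)}$ and $g=\max\{1,2y\}$. Then $\int g=L_*$, and $(1/g)'=-2/g$ wherever $g>1$. Integration by parts gives
$$\int\frac\delta g\,dt=\mathcal I(t_-)-\frac{\mathcal I(t_+)}2+2\int_{t_-}^{t_+-\frac12\log2}\mathcal I\,dt\le dL_*.$$
By Cauchy–Schwarz, $\Lambda^2\le\int g\cdot\int\delta/g\le dL_*^2$.

**A sharp transition.** We use the Gaussian coding theorem (Shannon, 1949). For each $P>0$, there are codes in the ball of radius $\sqrt{dP}$, with log cardinality $\frac d2\log(1+P)-o(d)$, whose average decoding error under unit Gaussian noise tends to zero.

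Let $\mathsf H(\tau)$ be the entropy of $q_\tau$. Apply Fano's inequality for each fixed $P$, then let $P=P_d\to\infty$ slowly. This gives uniform distributions $\nu_d$ on such codes, with vanishing decoding error and
$$\mathsf H(1)\ge\tfrac d2\log\big(2\pi e(1+P_d)\big)-o(d).$$
The Gaussian maximum entropy bound gives $\mathsf H(\tau)\le\frac d2\log(2\pi e(\tau+P_d))$. Hence $\mathsf H(\tau)-\mathsf H(1)=o(d)$ for each fixed $\tau>1$.

Write $\mathcal I_d$ and $\delta_d$ for the quantities associated with $\nu_d$. For $t<0$, Lemma A.3 gives $\mathcal I_d(t)/d\to1/2$.

For $r<\tau$, we have $\partial_\tau q_\tau=\frac12\sum_j\partial_j\phi_{\tau-r}*\partial_jq_r$. Conditional Jensen and de Bruijn's identity give
$$\int q_\tau(\partial_\tau\log q_\tau)^2dx\le\frac{\int q_r|\nabla\log q_r|^2dx}{4(\tau-r)}=\frac{\mathsf H'(r)}{2(\tau-r)}.$$
Multiply by $2(\tau-r)$ and integrate over $r\in[1,\tau]$. This yields $(1-1/\tau)^2\,\mathcal I_d(\log\tau)=o(d)$. Therefore $\mathcal I_d(t)/d\to0$ for $t>0$.

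**Spreading the transition.** Dilating $\nu_d$ by $e^{u/2}$ changes its local cost to $\delta_d(t-u)$. Take a finite mixture of such dilates with weights $\omega_i$, and translate its components far apart. In coordinates centred on one component, $\nabla\psi_t$ converges pointwise to that of the component as the separation grows. Fatou's lemma gives
$$\sup_\mu\Lambda\ge\int\Big(\sum_i\omega_i\,\delta_d(t-u_i)\Big)^{1/2}dt.$$
Passing to Riemann sums, $\sup_\mu\Lambda\ge\int\sqrt{\delta_d*\omega}$ for every smooth compactly supported probability density $\omega$. By (1) and bounded convergence,
$$\frac{\delta_d*\omega}d=\frac{2\mathcal I_d*\omega-\mathcal I_d*\omega'}d\longrightarrow\Omega+\frac\omega2,\qquad \Omega(t)=\int_t^\infty\omega.$$
Hence $\liminf_d\sup_\mu\Lambda/\sqrt d\ge\int\sqrt{\Omega+\omega/2}$. Approximation in $L^1$ extends this to every probability density $\omega$.

Choose $\omega=8y(2y-1)$ for $1/2\le y\le1$, and zero elsewhere. On this range $\Omega=4y(1-y)$. Thus $\Omega+\omega/2=g^2$ on $[t_-,t_+]$, and the lower bound is $\int g=L_*$. ∎

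### A.3 Proof of Theorem 3.1

**Bounds relative to $\Lambda$.** Put $B(t)=\|W_t^{1/k}V_t\|$. Apply Hölder's inequality in space and then in time. By (5) and $\sqrt d\,L\le Q\Lambda$,
$$\int B\,dt\le\Lambda^{1-1/k}\Big(\int\|W_tV_t\|\,dt\Big)^{1/k}\le CQ^{1/k}\Lambda. \tag{8}$$

Next we use a Landau–Kolmogorov inequality. On an interval of length $\ell$, a scalar Sobolev function satisfies
$$\sup|f'|\le C\Big(\ell^{-2}\int|f|+\ell^{k-2}\int|f^{(k)}|\Big).$$
To see this, scale to $\ell=1$, subtract the Taylor polynomial of degree $k-1$, and use the equivalence of norms on polynomials.

Apply the inequality to $\langle V_t,e\rangle$ and take the supremum over unit vectors $e\in L^2(dx)$. For $\ell\le L$, summing over a partition into intervals with lengths in $[\ell/2,\ell]$ gives
$$\int\|\partial_tV\|\,dt\le C\Big(\ell^{-1}\Lambda+\ell^{k-1}\int\|\partial_t^kV\|\,dt\Big).$$
By (5), the last integral is at most $Cd^{k/2}Q\Lambda$. Taking $\ell=\frac12d^{-1/2}Q^{-1/k}$ yields
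$$\int\|\partial_tV\|\,dt\le C\sqrt d\,Q^{1/k}\Lambda. \tag{9}$$

**One step.** Let $J=[t_{i-1},t_i]$. The difference of the two scores is $\int_J\nabla\psi_t\,dt$, so
$$\sqrt{\mathcal L_i}=\Big\|\int_J\sqrt{\rho_t}\,V_t\,dt\Big\|,\qquad \rho_t=\frac{v(t_{i-1})^2\,p_{t_i}}{v(t)^2\,p_t}.$$
By (4) and $|\dot v|\le Av$,
$$|\sqrt{\rho_t}-1|\le|\rho_t-1|\le Ch\sqrt d\,W_t^{1/k}.$$
In particular, $\|\sqrt{\rho_t}V_t\|^2\le\|V_t\|^2+Ch\sqrt d\,B(t)\|V_t\|$. Minkowski and Cauchy–Schwarz give the upper bound
$$\mathcal L_i\le\Lambda_i\int_J\frac{\|\sqrt{\rho_t}V_t\|^2}{\|V_t\|}\,dt\le\Lambda_i^2+Ch\sqrt d\,\Lambda_i\int_JB\,dt.$$

For the lower bound, each $V_t$ with $t\in J$ lies within $\int_J\|\partial_tV\|$ of the average of $V$ over $J$. Hence $\|\int_JV_t\,dt\|\ge\Lambda_i-h\int_J\|\partial_tV\|$. It follows that
$$\sqrt{\mathcal L_i}\ge\Lambda_i-e_i,\qquad e_i=h\int_J\big(\|\partial_tV\|+C\sqrt d\,B\big)dt.$$
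Since $\mathcal L_i\ge2\Lambda_i\sqrt{\mathcal L_i}-\Lambda_i^2$, the two bounds together give
$$|\mathcal L_i-\Lambda_i^2|\le2\Lambda_ie_i.$$

**Summation.** Divide by $\Lambda_i$, sum over $i$, and use (8) and (9). This proves (2), and the second bound in (3) follows directly. The first follows from $|\sqrt{\mathcal L_i}-\Lambda_i|\le|\mathcal L_i-\Lambda_i^2|/\Lambda_i$. Finally,
$$T\mathcal L(\mathcal T)\ge\Lambda(\mathcal T)^2\ge(1-2\varepsilon)\Lambda^2.\qquad∎$$

### A.4 Proof of Corollary 3.2

(a) Equal masses imply $\Lambda_i\le\Lambda/((1-\eta)T)$ and $h\le L/(\eta T)$. Any schedule with this mesh has $h\sqrt d\,Q^{1/k}\le N/(\eta T)=\eta$. For $T\ge CN$, Theorem 3.1 therefore applies with $\varepsilon\le C\eta$. Both claims follow from (3).

(b) Here $h=O(1/T)$ and $\max_i\Lambda_i=O(1/T)$. Moreover, $T\Lambda_i$ is the average of the continuous function $\sqrt{\delta(\varphi)}\,\dot\varphi$ over $[(i-1)/T,i/T]$. Hence $T\sum_i\Lambda_i^2\to E(\varphi)$, and (3) gives the limits.

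(c) The densities $p_t$ are distinct. For constant $s$, this follows from their characteristic functions. For bounded $X$, it follows from $-2\log p_t(x)/|x|^2\to\sigma(t)^{-2}$ as $|x|\to\infty$. Thus $\mathcal L(t,t')>0$ for $t>t'$.

By Fatou's lemma the cost is lower semicontinuous, so it is bounded away from zero on $\{t-t'\ge r\}$ for each $r>0$. Schedules of cost $O(1/T)$ must therefore have mesh tending to zero. Now (3) gives the lower limit, and (a) gives the upper limit. ∎

## B Analysis of the Shifted Schedule

*Proof of Theorem 3.3.* For a point mass,
$$\mathcal L(t,t')=4d\sinh^2\big((t-t')/2\big)\ge d(t-t')^2.$$
Cauchy–Schwarz gives the lower bound.

For the upper bound it suffices to treat compactly supported $\mu$. Indeed, conditioning a general $\mu$ on growing balls makes its smoothed densities and scores converge pointwise. Fatou's lemma then applies, because the law of the schedule does not depend on $\mu$. Compact support justifies the differentiations and integrations by parts below.

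**Relative entropy.** For $\tau>\tau'$, let
$$K(\tau,\tau')=\mathrm{KL}(q_\tau\|q_{\tau'}),\qquad D(\tau,\tau')=\int q_\tau\big|\nabla\log(q_\tau/q_{\tau'})\big|^2dx.$$
The step from variance $\tau$ to $\tau'$ costs $\tau'D(\tau,\tau')$. We claim that
$$0\le K\le\frac{d(\tau-\tau')^2}{4\tau'^2},\qquad D=-2(\partial_\tau+\partial_{\tau'})K,\qquad -2\partial_{\tau'}K\le\frac{d(\tau-\tau')}{\tau'^2}. \tag{10}$$
The first statement follows by data processing from $\mathrm{KL}(\phi_\tau\|\phi_{\tau'})$. The second is the relative de Bruijn identity (Lyu, 2009), obtained from the heat equation by integration by parts.

For the third, let $M_j(r,x)$ be the posterior mean of $|x-X|^j$ at noise variance $r$. Then
$$\partial_rM_j=\frac{\operatorname{Cov}_r(|x-X|^j,|x-X|^2)}{2r^2}\ge0.$$
Consequently $\int q_\tau M_2(\tau',\cdot)\le\int q_\tau M_2(\tau,\cdot)=d\tau$. The claim follows from
$$-2\partial_{\tau'}K=\tau'^{-2}\int q_\tau M_2(\tau',\cdot)\,dx-d/\tau'.$$

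**Steps within a block.** Averaging over $U_j$ and using (10), the total expected cost of these steps in block $j$ is at most
$$\frac{c_j}{\Delta_j}\int_{c_{j-1}}^{c_j}D(r+\Delta_j,r)\,dr\le\frac{2c_j}{\Delta_j}K(c_{j-1}+\Delta_j,c_{j-1})\le\frac{Cd}n.$$

**Steps with independent endpoints.** Fix $\tau'$, and let $\tau$ be uniform on $[r,r+w]$, where $\tau'\le r$ and $r+w-\tau'\le\ell$. Integrating the $\partial_\tau K$ term in (10) gives
$$\mathbb E[\tau'D(\tau,\tau')]\le\frac{2\tau'K(r,\tau')}{w}+\frac{d\ell}{\tau'}\le\frac{3d\ell^2}{2\tau'w}. \tag{11}$$
We apply this conditionally on the lower endpoint in three cases.

- For the step down from the lowest point of block $j$, take $w=\Delta_j$ and $\ell=2\Delta_j$. Since $\tau'\ge c_{j-1}/e$, its expected cost is at most $Cd/n$.
- For the step down from the point with $l=0$, take $w=\Delta_m/8$ and $\ell=2\Delta_m$. The same bound holds.
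- For the step from point $l+1$ to point $l$, take $w=\theta_l^{3/2}\Delta_m/2$ and $\ell=\theta_l\Delta_m$. These points are ordered because $\theta_{l+1}=\theta_l^{3/2}\le\theta_l/2$. The expected cost is at most $C\sqrt{\theta_l}\,d/n$, and $\sum_l\sqrt{\theta_l}<\infty$.

**The step from $b$.** The last index $l$ is at least $T/2-1\ge\frac52\log\log(d+2)$, so $\theta_l\le1/d$. This step therefore has length at most $b/(nd)$ in variance.

Differentiating $\nabla\log q_r(x)=\mathbb E_r[X-x]/r$, where $\mathbb E_r$ is posterior expectation, gives
$$|\partial_r\nabla\log q_r(x)|\le M_1(r,x)/r^2+M_3(r,x)/r^3.$$
For $r\in[b/e,b]$, monotonicity of $M_j$ bounds the $L^2(q_b)$ norm of this expression by $C(d/b)^{3/2}$. By Minkowski's inequality, the step costs at most $Cd/n^2$.

The total expected cost is at most $Cmd/n$. Since $m\le2L$ and $n\ge T/(4m)$, this is at most $CdL^2/T$. ∎

## C Example Details

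### C.1 Proof of Proposition 4.1

**The local cost.** Write $\tau=e^t$, $z=x/\sqrt\tau$ and $\lambda=\tau/(\tau+\Delta)$. Let $\pi=\pi_\tau(x)$ be the posterior probability of the Gaussian component. Its log odds are
$$\log\frac\gamma{1-\gamma}+\frac d2\log\lambda+\frac{1-\lambda}2|z|^2. \tag{12}$$
Put $a_0=(|z|^2-d)/2$ and $a_1=(\lambda^2|z|^2-\lambda d)/2$. Then $\psi=(1-\pi)a_0+\pi a_1$, and differentiation gives
$$\sigma\nabla\psi=z(1-\pi G),\qquad G=1-\lambda^2+\tfrac12(1-\pi)(1-\lambda)^2\big((1+\lambda)|z|^2-d\big).$$

Let $\mathbb E_1$ denote expectation under $\phi_{\tau+\Delta}$, so that $\mathbb E[\pi F]=\gamma\,\mathbb E_1F$. Since $1-\lambda\le\Delta\le1$,
$$\|z\pi G\|_2^2\le\gamma\,\mathbb E_1[|z|^2G^2]\le C\gamma d(1+d\Delta^2)^2.$$
Also $\mathbb E|z|^2=d(1+\gamma\Delta/\tau)$. Thus
$$\big|\sqrt{\delta/d}-1\big|\le C\sqrt\gamma\,(1+d\Delta^2).$$
The right side is at most $1/2$ in both cases, provided the constants in the statement are small enough.

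**Part (a).** The scores at variances $\tau$ and $\tau+\Delta\le2$ differ by at most $\Delta|x|R$, where $R=1-\pi_\tau+\pi_{\tau+\Delta}\in[0,2]$. We have
$$1-\pi_\tau\le\sqrt{\frac{\phi_\tau}{\gamma\phi_{\tau+\Delta}}},\qquad \int\sqrt{\phi_\tau\phi_{\tau+\Delta}}\,dx=\Big(1-\frac{\Delta^2}{(2\tau+\Delta)^2}\Big)^{d/4}\le\gamma^{3/2}.$$
Under $q_{\tau+\Delta}=(1-\gamma)\phi_{\tau+\Delta}+\gamma\phi_{\tau+2\Delta}$, these bounds give $\mathbb E(1-\pi_\tau)\le2\gamma$. Also $\mathbb E\pi_{\tau+\Delta}=\gamma$, so $\mathbb ER\le3\gamma$. By Cauchy–Schwarz, each step costs at most $C\Delta^2d\sqrt\gamma$. Sum over the $T$ steps and use $\Lambda^2\asymp d$.

**Part (b).** Let $S(t)=\sigma^2\,\mathbb E[\psi_t|\nabla\psi_t|^2]$. For fixed $d$, this mixture has Gaussian tails, and the derivatives of its log density grow at most polynomially. We may therefore expand about the midpoint $r$ of a step of length $h_i$:
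$$\mathcal L_i=h_i^2\delta(r)+\tfrac12h_i^3\big(S(r)-\delta(r)\big)+O(h_i^4),\qquad \Lambda_i^2=h_i^2\delta(r)+O(h_i^4).$$
For $\mathcal T^*$, this gives
$$T\Big(\frac{T\mathcal L(\mathcal T^*)}{\Lambda^2}-1\Big)=\sum_i\Big(\frac{\mathcal L_i}{\Lambda_i^2}-1\Big)\longrightarrow\frac12\int\Big(\frac S\delta-1\Big)dt. \tag{13}$$
Since $\mathbb E[\psi|z|^2]=\tau^{-1}\partial_t\mathbb E|X_t|^2=d$,
$$S=d-\gamma\,\mathbb E_1\big[\psi|z|^2G(2-\pi G)\big].$$

Consider any sequence with $d\to\infty$, $\gamma\to0$ and $\tau\to\tau_0\in[1,2]$. Under $\mathbb E_1$, the sum of the last two terms of (12) has bounded mean and variance. Hence $\pi\to0$ in probability.

The variables $|z|^2/d$, $a_0/\sqrt d$ and $a_1/\sqrt d$ have bounded moments of every order. Therefore, in $L^2$,
$$(\psi-a_0)/\sqrt d\to0,\qquad |z|^2G(2-\pi G)/d\to\tau_0^{-2}.$$
Since $\mathbb E_1a_0=\sqrt d/(2\tau)$,
$$d^{-3/2}\,\mathbb E_1\big[\psi|z|^2G(2-\pi G)\big]\to\frac1{2\tau_0^3}\ge\frac1{16}.$$
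The sequence was arbitrary. Thus, for a fixed sufficiently small $\gamma$ and all large $d$, we have $S\le d-\gamma d^{3/2}/32$ throughout the path. Substituting into (13) and using $\delta\asymp d$ completes the proof. ∎

### C.2 Proof of Proposition 4.2

Put $\kappa=\sqrt{d\log d}$ and $M=\lceil\exp(\frac d2\log\frac32-C_0\kappa)\rceil$. Draw independent standard Gaussian codewords $x_1,\dots,x_M$. Let $\nu$ be uniform on them, and set
$$\mu=(1-d^{-5})\nu+d^{-5}\mathcal N(0,I).$$

**Choosing the code.** Let $X\sim\nu$ and $Y=X+\sqrt2Z$. With probability $1-O(d^{-5})$ over the code and the sample,
$$\big||X|^2-d\big|,\quad\big||Z|^2-d\big|,\quad|X\cdot Z|\ \le10\kappa. \tag{14}$$
Put $\chi(r)=r-1-\log r$. On this event, uniformly for $\tau\in[1,2]$,
$$\log\frac{\phi_\tau(Y-X)}{M\phi_{1+\tau}(Y)}=C_0\kappa+O(\kappa)-\frac d2\left[\chi\Big(\frac2\tau\Big)-\chi\Big(\frac3{1+\tau}\Big)\right]. \tag{15}$$
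For large $d$, the implied constant does not depend on $C_0$. Fix $C_0$ so that (15) is at least $\kappa$ at $\tau=2$.

Given $(X,Z)$, the sum $\sum_{x_j\ne X}\phi_2(Y-x_j)$ has mean at most $M\phi_3(Y)$. On (14), Markov's inequality shows that
$$\sum_{x_j\ne X}\phi_2(Y-x_j)<\phi_2(Y-X) \tag{16}$$
fails with probability at most $e^{-\kappa}$. A union bound also gives $\max_j|x_j|\le d$ with probability tending to one. We can therefore fix a code with this norm bound for which (14) and (16) hold with probability $1-O(d^{-5})$.

**The local cost.** Under (16), $X$ is the codeword nearest to $Y$. A sample from $\mu$ can thus be recovered at variance $2$ with error probability $O(d^{-5})$. The same holds at every smaller variance, by adding noise. Lemma A.3 gives
$$\sqrt\delta=\sqrt d+o(1)\ \text{ uniformly},\qquad \big\|\nabla\log q_2(Y)+Z/\sqrt2\big\|_2=o(1). \tag{17}$$

**The step from variance 2.** Let $\tau=2-u\ge1$. Since $u/(1+\tau)\le\frac23\,u/\tau$, convexity shows that the bracket in (15) is at least $\frac13\chi(1+u/\tau)\ge cu^2$. If $u\ge C_1(\log d/d)^{1/4}$ with $C_1$ large, then (15) is at most $-\kappa$.

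Because $X$ is the nearest codeword, (16) remains true with $\phi_\tau$ in place of $\phi_2$. The posterior weight of the whole code, at the point $Y$ and variance $\tau$, is therefore at most $2d^5e^{-\kappa}$. The codewords have norm at most $d$, so on the event where (14) and (16) hold,
$$\nabla\log q_\tau(Y)=-\frac{Y}{1+\tau}+o(1).$$

By (14), the component of $Y/(1+\tau)-Z/\sqrt2$ along $X/|X|$ is at least $\sqrt d/4$ for large $d$. Together with (17), this shows that the step from variance $2$ to $\tau$ costs at least $cd$.

Finally, (17) implies that the top step of $\mathcal T^*$ has $u\ge1/(3T)$. This exceeds $C_1(\log d/d)^{1/4}$ whenever $T\le c(d/\log d)^{1/4}$. ∎
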